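# NEARLY EXACT MINIMAX RATES FOR DENSITY ESTIMATION WITH LOG-CONCAVE MARGINALS AND AN ARBITRARY COPULA DENSITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining a copula with log-concave marginals has been proposed as a way to estimate a joint density at the univariate rate $n^{-2/5}$ in any dimension $d$. We study when this is possible. For every known copula that has a density, and for all $d$ and $n\ge2$, we determine the minimax squared Hellinger risk up to a factor of order $d\log n$. No smoothness is assumed. The answer is a count of the disjoint intervals on which the copula makes a small change of one marginal detectable. Under a Hölder-type condition we also give an upper bound without the logarithm.

For the bivariate Clayton copula, the Hellinger rate $n^{-2/5}$ is attainable exactly when $\theta\ge-3/7$. For a Gaussian copula with precision matrix $\Omega$ and correlations bounded away from $\pm1$, the risk has exact order $\min\{1,\,dn^{-4/5}+n^{-6/7}\sum_j\Omega_{jj}^{1/7}\}$. Every simplified vine whose pair copulas are, on average, bounded away from independence needs a sample size exponential in its number of trees. The upper bounds extend to a copula selected from a countable list. Our estimator is a theoretical one.

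## 1 Introduction

### 1.1 Motivation

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with density

$$f(x)=c(F_1(x_1),\dots,F_d(x_d))\prod_{j=1}^d f_j(x_j),\tag{1.1}$$

where $c$ is a copula density and each $f_j$ is log-concave with distribution function $F_j$. Boonpatcharanon [2019] proposed this model, with a parametric copula, as a remedy for the curse of dimensionality. Theorem 5.3 of that thesis states that a two-stage estimator has $L_1$ error $O_p(n^{-2/5})$ in every dimension. It concerns one fixed density, under nine regularity conditions on the copula and a further condition on the marginals.

Two questions remain. For which copulas can the univariate rate be attained? And how many observations are needed when $d$ is large? Write $\mathcal P(c)$ for the set of densities (1.1), put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and define

$$\mathcal R_n(c)=\inf_{\widehat f}\ \sup_{f\in\mathcal P(c)}E_f\,h^2(\widehat f,f).$$

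The infimum is over all density estimators, which may depend on $c$. The rate $n^{-2/5}$ corresponds to $\mathcal R_n(c)\asymp n^{-4/5}$. Recall that $h^2(f,g)\le\int|f-g|\le2h(f,g)$.

Our main result, Theorem 4.1, holds for every copula density. With universal constants $\kappa$ and $C$,

$$\frac{\kappa}{n}\max_j\{n^{1/5}+M_j(n)\}\ \le\ \mathcal R_n(c)\ \le\ \frac{C\log n}{n}\sum_{j=1}^d\{n^{1/5}+M_j(n)\}.$$

The integer $M_j(n)$ has a simple meaning. Log-concavity leaves room to displace a marginal independently on $m$ separated intervals $I$, by about $|I|^2/m$ on each. We let $M_j(n)$ be the largest $m$ for which the copula makes all these displacements visible in a sample of size $n$. Thus the univariate rate is attainable, up to logarithms, exactly when every $M_j(n)$ is at most $n^{1/5}$, up to logarithms.

### 1.2 Earlier work on density estimation

The univariate log-concave MLE has squared Hellinger error of the optimal order $n^{-4/5}$, see Doss and Wellner [2016] and Kim and Samworth [2016]. For log-concave densities on $\mathbb R^d$ with $d\ge2$, the minimax order is $n^{-2/(d+1)}$ up to a logarithm [Kim and Samworth, 2016, Kur et al., 2019]. Xu and Samworth [2021] and Kubal et al. [2024] obtained better rates by assuming homothetic level sets and independent components, respectively.

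For copula models with unknown marginals, Chen et al. [2006] studied efficient sieve estimation, and Gauss and Nagler [2025] studied the parameters of high-dimensional vines. Nagler and Czado [2016] proved pointwise rates for smooth simplified vines whose exponent does not depend on $d$. Bos and Schmidt-Hieber [2024] gave upper bounds for smooth copula models through their compositional structure.

The closest general theory is that of composite functions, see Juditsky et al. [2009] and Baraud and Birgé [2014]. It gives rates over smoothness classes of outer functions, and the exponent in our Theorem 4.2 is of that type. We are not aware of earlier bounds that match for each individual copula, or of a sharp dependence on $d$ in model (1.1) with dependent coordinates.

### 1.3 Rate of convergence

Table 1.1 collects consequences of the main results. The copula is known in each row.

**Table 1.1: Minimax squared Hellinger risk with log-concave marginals**

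| Copula | $\mathcal R_n(c)$ |
|---|---|
| any copula density | $\gtrsim n^{-4/5}$ |
| exchangeable Gaussian, $t$, Clayton, Gumbel, Frank or Joe, fixed parameters, positive dependence | $\lesssim dn^{-4/5}$ |
| bivariate Clayton, $-3/7\le\theta<0$ | $\asymp n^{-4/5}$ |
| bivariate Clayton, $-1<\theta<-3/7$ | $\asymp n^{-3(1+\theta)/(3+2\theta)}$ |
| Gaussian, correlations bounded away from $\pm1$ | $\asymp\min\{1,\ dn^{-4/5}+n^{-6/7}\sum_j\Omega_{jj}^{1/7}\}$ |
| simplified vine with $t$ trees, average of $h^2(c_e,1)$ over its pair copulas at least $\gamma$ | $\ge\kappa(\gamma)$ for $n\le e^{\gamma t/12}$ |

### 1.4 Outline

Section 2 builds a nearly unbiased discretization of log-concave marginals. The small bias is what makes squared errors add over the coordinates. Section 3 defines $M_j(n)$ and smooths an arbitrary copula. The main theorems are proved in Section 4 and applied in Section 5. Section 6 lists open questions, and the Appendix states the two general tools that we import.

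Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They are universal unless we say otherwise. The norm $\|\cdot\|$ is that of $L_2$ with Lebesgue measure. For an interval $I$, $aI$ is the concentric interval of length $a|I|$, and "disjoint" ignores endpoints. Since $h^2\le2$, we assume in the proofs of upper bounds that $n$ exceeds a universal constant.

## 2 Log-concave marginals

### 2.1 Definitions and properties

Let $\Lambda(y)=1/(1+e^{-y})$ and $\lambda=\Lambda'=\Lambda(1-\Lambda)$. We describe a marginal $F$ by its *quantile map* $Q=F^{-1}\circ\Lambda$. If $Y$ has the logistic density $\lambda$, then $Q(Y)\sim F$.

**Lemma 2.1.**

1. *If $F$ has a log-concave density, then $Q'$ is positive and locally Lipschitz, and $|Q''|\le Q'$. The right-continuous version of $Q''$ has variation at most $CQ'(y)$ on $[y,y+2]$.*
2. *Suppose that $Q'>0$, that $\rho=Q''/Q'+\Lambda$ is locally Lipschitz, and that $\rho'+\rho(1-\rho)\ge0$ almost everywhere. Then $Q(Y)$ has a log-concave density.*

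*Proof.* For part 1, the function $\Gamma=f\circ F^{-1}$ is positive and concave on $(0,1)$, because $\Gamma'=(\log f)'\circ F^{-1}$ (compare Bobkov [1996]). Hence $-u\le u(1-u)\Gamma'(u)/\Gamma(u)\le1-u$. We have

$$Q'=\lambda/\Gamma(\Lambda),\qquad Q''/Q'=1-2\Lambda-Q'\,\Gamma'(\Lambda),$$

so $|Q''|\le Q'$. On $[y,y+2]$, $Q'$ is therefore comparable to $Q'(y)$ and has Lipschitz constant at most $CQ'(y)$. Also $\Gamma'(\Lambda)$ is monotone and bounded in absolute value by $1/Q'$. The variation bound follows.

For part 2, $(\log f)'(Q(y))=(1-\Lambda-\rho)/Q'$. Its derivative in $y$ is $-\{\rho'+\rho(1-\rho)\}/Q'\le0$. □

### 2.2 Discretizing the quantile map

Put $L=\lceil\log n\rceil$. Let $\mathcal Q$ be the set of quantile maps of log-concave densities with $|Q(0)|\le n^3$ and $n^{-3}\le Q'(0)\le n^3$.

**Definition 2.2.** A *mesh* is a triple $(w,m,\ell)$. Here $w\equiv1$ or $w(y)=e^{|y|/30}$, $n^{1/5}\le m\le3n$, and $\ell$ is a $\frac12$-Lipschitz function on $[-L-1,L+1]$ with $n^{-2}\le\ell\le w/m$. Its *size* and *tolerance* are

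$$N=\int_{-L}^L\frac{dy}{\ell(y)},\qquad\delta(y)=\frac{\ell(y)^2w(y)^3}{m}.$$

Note that $N\ge\int_{-L}^Lm/w\ge m$. Since $w\le Cn^{1/30}$, the functions $\ell$, $\delta$, $|\delta'|$ and $w/m$ are uniformly small for large $n$.

Set $y_0=-L$, $\ell_i=\ell(y_i)$ and $y_{i+1}=y_i+\ell_i$, stopping once $L$ is reached or passed. This gives at most $CN$ *mesh intervals* $[y_i,y_{i+1}]$. On each of them $\ell/\ell_i\in[\frac12,\frac32]$.

**Lemma 2.3.** *For each mesh and each $s\ge1$, $\mathcal Q$ can be split into at most $e^{CsN}$ cells such that any $Q,\bar Q$ in one cell satisfy, on every mesh interval,*

$$|\bar Q^{(r)}-Q^{(r)}|\le C\,s^{r-3}\,Q'\,\ell^{2-r}\,w/m,\qquad r=0,1,2.$$

*The bound is pointwise for $r=0,1$, and in root mean square over the interval for $r=2$.*

*Proof.* We record four pieces of information about $Q$, and let a cell consist of the maps with the same record. The left-to-right counting goes back to Kolmogorov and Tikhomirov [1959].

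(i) Record $q_i=\exp\lfloor\log Q'(y_i)\rfloor$. By Lemma 2.1 there are at most $C\log n$ choices for $q_0$, and at most three for each later value.

(ii) Put $\varepsilon_i=q_i\ell_i^2w(y_i)/m$ and $G_i(t)=Q(y_i+t\ell_i)/\varepsilon_i$ on $[0,1]$. Record the least positive integer $V_i$ that bounds the variation of $G_i''$. Grouping the mesh intervals by unit intervals and using Lemma 2.1,

$$\sum_iV_i\le CN+C\int_{-L}^Lm/w\le CN.$$

So there are at most $2^{CN}$ choices.

(iii) Record $G_i(0)$, $G_i'(0)$ and $G_i''(0)$, rounded to multiples of $s^{-3}$. There are at most $(ns)^C$ choices for $i=0$. The record at $i$ determines each $G_i^{(r)}(1)$ to within $CV_i$. Moreover $G_{i+1}^{(r)}(0)$ equals $G_i^{(r)}(1)$ times the known, bounded factor $(\varepsilon_i/\varepsilon_{i+1})(\ell_{i+1}/\ell_i)^r$. So there are at most $(CV_is^3)^3$ choices at $i+1$.

(iv) Subtract from $G_i$ its quadratic Taylor polynomial at $0$, and divide by $V_i$. Record the cell of the result in Lemma A.2, taken with parameter $sV_i$. There are at most $e^{CsV_i}$ choices.

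Since $\log n\le CN$, the total count is at most $e^{CsN}$. For two maps with the same record, the functions $G_i^{(r)}$ differ by at most $Cs^{r-3}$ in the stated norms. Multiplying by $\varepsilon_i\ell_i^{-r}$ gives the claim. □

We now remove most of the bias of this discretization, using the randomized telescoping sum of Rhee and Glynn [2015]. Write $\|u\|_\lambda^2=\int_{-L}^Lu^2\lambda$.

**Lemma 2.4.** *For each mesh there is a finite set $\mathcal B$ of maps $\mathbb R\to\mathbb R$ with positive Lipschitz derivative, and there are weights with $\sum_{\mathcal B}e^{-\Delta}\le1$, such that the following holds. Every $Q\in\mathcal Q$ admits a random $\widetilde Q\in\mathcal B$ with $E\Delta(\widetilde Q)\le CN$ for which, for all $t\in[0,1]$, the function*

$$v=\frac{\widetilde Q-Q}{(1-t)Q'+t\widetilde Q'}$$

*satisfies, on $[-L,L]$,*

$$|v|\le C\delta,\qquad|Ev|\le C\delta m^{-2},\qquad E\|v'\|_\lambda^2\le Cm^{-4},\qquad\|Ev'\|_\lambda\le Cm^{-4}.\tag{2.1}$$

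*Proof.* Let $k_0=\lceil\log_2m\rceil$. For $0\le k\le k_0$, fix a representative of each cell of Lemma 2.3 with $s=2^k$, and let $Q^{[k]}$ represent the cell of $Q$. With probability $4^{-k}$, for $1\le k\le k_0$, put

$$\widetilde Q=Q^{[0]}+4^k\big(Q^{[k]}-Q^{[k-1]}\big)\quad\text{on }[-L,L].$$

With the remaining probability put $\widetilde Q=Q^{[0]}$ and $k=0$. Extend $\widetilde Q$ by its tangent lines at $\pm L$.

Let $D_r=(\widetilde Q-Q)^{(r)}/Q'$. Lemma 2.3 gives

$$|D_0|\le C\delta/w^2\le Cw^3/m^3,\qquad|D_1|\le Cw^2/m^2\le\tfrac12,$$

and the root mean square of $D_2$ on each mesh interval is at most $C2^kw/m$. In particular $\widetilde Q'>0$. Since $E\widetilde Q=Q^{[k_0]}$ on $[-L,L]$, we also have $|ED_0|\le C\delta/m^3$ and $|ED_1|\le Cw^2/m^4$.

Let $\mathcal B$ consist of all maps obtained in this way. At most $e^{C2^kN}$ arise at level $k$, and we give them the weight $(C+1)2^kN$. Then $\sum e^{-\Delta}\le1$. As $E2^k\le2$, also $E\Delta(\widetilde Q)\le CN$.

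With $b=Q''/Q'\in[-1,1]$,

$$v=\frac{D_0}{1+tD_1},\qquad v'=\frac{D_1}{1+tD_1}-\frac{D_0(b+tD_2)}{(1+tD_1)^2}.$$

Thus $|v-D_0|\le2|D_0D_1|\le C\delta m^{-2}$, which gives the first two bounds. Next,

$$|v'-(D_1-bD_0)|\le C\big(D_1^2+|D_0D_1|+|D_0D_2|\big).$$

Because $\int w^{10}\lambda\le C$, the right side has $\|\cdot\|_\lambda$ norm at most $C2^km^{-4}$. The linear term $D_1-bD_0$ has norm at most $Cm^{-2}$, and its expectation has norm at most $Cm^{-4}$. The last two bounds follow from $E4^k\le k_0+1$ and $E2^k\le2$. □

## 3 Dependence modeling with copulas

### 3.1 Definitions and properties

Let $U$ have density $c$, and put $Y_j=\Lambda^{-1}(U_j)$. Let $p$ be the density of $Y$ and $\psi=\sqrt p$. The members of $\mathcal P(c)$ are the densities of $(Q_1(Y_1),\dots,Q_d(Y_d))$. For an interval $I$ and the $j$th unit vector $e_j$, define

$$\omega_j(I,\delta)^2=\sup_{|t|\le\delta}\int_{\{y_j\in I\}}\{\psi(y+te_j)-\psi(y)\}^2\,dy.$$

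This local modulus is monotone in $I$ and $\delta$. Splitting a shift into $k$ equal steps gives

$$\omega_j(I,\delta)\le k\,\omega_j(I+[-\delta,\delta],\ \delta/k).\tag{3.1}$$

**Definition 3.1.** $M_j(n)$ is the largest $m$ for which there are $m$ intervals $I$, of length at most one and with disjoint triples $3I$, such that each satisfies

$$\omega_j\big(I,\ |I|^2/m\big)^2\ge1/n.$$

If there is no such $m\ge1$, we put $M_j(n)=0$.

Since $(\sqrt a-\sqrt b)^2\le a+b$ and $\lambda\le1/4$, we always have $\omega_j(I,\delta)^2\le|I|/2$. For $\delta\le|I|$ we also have $\omega_j(I,\delta)^2\le2P(Y_j\in3I)$. Hence $M_j(n)\le2n$.

### 3.2 Smoothing a copula

Give each coordinate a mesh, with size $N_j$ and tolerance $\delta_j$. Define

$$W_j=\int_{\{|y_j|\le L\}}\frac1{\delta_j(y_j)}\int_{|t|\le\delta_j(y_j)}\{\psi(y+te_j)-\psi(y)\}^2\,dt\,dy.$$

Suppose that $[-L,L]$ is covered by intervals $I$, on each of which $\delta_j$ varies by a bounded factor. Then Fubini's theorem gives

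$$W_j\le C\sum_I\omega_j\big(I,\max_I\delta_j\big)^2.\tag{3.2}$$

**Lemma 3.2.** *There is a Lipschitz function $g$, vanishing outside $[-L,L]^d$, such that $\|\psi-g\|^2\le C\sum_j(W_j+1/n)$ and, for each $j$,*

$$\|\delta_j\,\partial_jg\|^2\le C(W_j+1/n),\qquad\int g^2\,dy_{-j}\le C\lambda(y_j).$$

*Proof.* Fix $j$. Place nodes $z_0=-L$, $z_{i+1}=z_i+\delta_j(z_i)/4$ in $[-L,L]$, and let $\chi_i$ be the piecewise linear hat functions of the interior nodes. Put

$$H(y,z)=\sum_i\frac{\chi_i(y)\chi_i(z)}{\int\chi_i},\qquad\chi(y)=\int H(y,z)\,dz=\sum_i\chi_i(y).$$

The kernel vanishes unless $|y-z|\le\delta_j(y)$. It satisfies $H\le C/\delta_j(y)$ and $|\partial_yH|\le C/\delta_j(y)^2$. Also $0\le\chi\le1$, $|\chi'|\le C/\delta_j$, and $\chi=1$ on $[-L+1,L-1]$.

Let $K_j$ apply this kernel in coordinate $j$. Suppressing the other coordinates,

$$\langle\psi,(1-K_j)\psi\rangle=\int(1-\chi)\psi^2+\frac12\iint H(y,z)\{\psi(z)-\psi(y)\}^2,$$

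$$\partial_jK_j\psi(y)=\int\partial_yH(y,z)\{\psi(z)-\psi(y)\}\,dz+\chi'(y)\psi(y).$$

Since $P(|Y_j|>L-1)\le C/n$, these identities and the Cauchy–Schwarz inequality give

$$\langle\psi,(1-K_j)\psi\rangle+\|\delta_j\partial_jK_j\psi\|^2\le C(W_j+1/n).$$

By Jensen's inequality, $\int(K_j\psi)^2dy_{-j}\le\int H(y_j,z)\lambda(z)\,dz\le C\lambda(y_j)$.

The $K_j$ are commuting, self-adjoint, positive semidefinite contractions. Therefore

$$\Big(1-\prod_jK_j\Big)^2\le1-\prod_jK_j\le\sum_j(1-K_j).$$

Take $g=K_1\cdots K_d\psi$. The last display gives the first claim. The other two hold because each $K_i$ with $i\ne j$ is a contraction acting only on $y_{-j}$. □

## 4 Main theorem and proof

### 4.1 Define estimators

Let $\mathcal C$ be a countable list of copula densities, with weights satisfying $\sum_{c}e^{-\Delta(c)}\le1$. A known copula corresponds to a list with one member, of weight zero. Each $c$ comes with $d$ meshes, chosen below, and with the corresponding sets $\mathcal B_1,\dots,\mathcal B_d$ from Lemma 2.4.

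**Step 1.** Standardize $X_3,\dots,X_n$ by the maps $x_j\mapsto(x_j-X_{1j})/|X_{2j}-X_{1j}|$.

**Step 2.** List the densities of $(\widetilde Q_1(Y_1),\dots,\widetilde Q_d(Y_d))$ for all $c\in\mathcal C$ and $\widetilde Q_j\in\mathcal B_j$. Give them the weights $\Delta(c)+\sum_j\Delta(\widetilde Q_j)$.

**Step 3.** Select one by Lemma A.1, using the standardized observations, and undo the standardization. Call the result $\widehat f_n$.

### 4.2 Main theoretical results

**Theorem 4.1.** *For every $d$, every $n\ge2$ and every copula density $c$ on $(0,1)^d$,*

$$\frac\kappa n\max_j\{n^{1/5}+M_j(n)\}\le\mathcal R_n(c)\le\frac{C\log n}n\sum_{j=1}^d\{n^{1/5}+M_j(n)\}.\tag{4.1}$$

The next bound has no logarithm. It needs one regularity condition.

**(H)** There are $\alpha\in(0,2]$ and $J_1,\dots,J_d$ such that $\omega_j([k,k+1],\delta)^2\le J_j\,\delta^\alpha e^{-|k|/2}$ for all $j$, all $k\in\mathbb Z$ and all $\delta\in(0,1]$.

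**Theorem 4.2.** *Under (H),*

$$\mathcal R_n(c)\le\frac Cn\sum_{j=1}^d\big\{n^{1/5}+(nJ_j)^{1/(3\alpha+1)}\big\}.\tag{4.2}$$

**Theorem 4.3.** *For each $c\in\mathcal C$, let $r_n(c)$ be the right side of (4.1) or, if (H) holds, of (4.2). The meshes can be chosen so that, for every density $f_0$ on $\mathbb R^d$,*

$$E_{f_0}h^2(\widehat f_n,f_0)\le C\inf_{c\in\mathcal C}\Big\{\inf_{f\in\mathcal P(c)}h^2(f_0,f)+r_n(c)+\frac{\Delta(c)}n\Big\}.\tag{4.3}$$

For example, consider a fixed family $c_\theta$ indexed by a bounded subset of $\mathbb R^k$ and Hölder continuous in Hellinger distance. Two densities (1.1) with the same marginals are at the same Hellinger distance as their copulas. Taking $\mathcal C$ to be an $n^{-1/2}$-net, we see that not knowing $\theta$ adds only $O(k\log n/n)$ to $\sup_\theta r_n(c_\theta)$.

#### 4.2.1 Upper bounds

We need the following lemma.

**Lemma 4.4.** *For any choice of meshes, (4.3) holds with $r_n(c)$ replaced by $r=\sum_jr_j$, where $r_j=W_j+N_j/n$.*

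*Proof.* Fix $c$ and $f\in\mathcal P(c)$, with quantile maps $Q=(Q_1,\dots,Q_d)$. We may assume $r\le1$. Note that $1/n$ and $m_j^{-4}$ are both at most $m_j/n\le r_j$.

*Standardization.* Suppose first that the data have density $f$, and write $X_{ij}=Q_j(Y_{ij})$. Outside an event of probability $5d/n$, we have $|Y_{1j}|,|Y_{2j}|\le\log n$ and $|Y_{1j}-Y_{2j}|\ge1/n$ for all $j$. Lemma 2.1 then gives

$$|X_{1j}-Q_j(0)|\le nQ_j'(0),\qquad n^{-2}Q_j'(0)\le|X_{2j}-X_{1j}|\le2nQ_j'(0).$$

So all the standardized maps belong to $\mathcal Q$. Under $f_0$, the exceptional event has probability at most $10d/n+4h^2(f_0,f)$. This follows from $\sqrt{P(A)}\le\sqrt{P'(A)}+h(P,P')$, applied to the laws of $(X_1,X_2)$.

Condition on $X_1,X_2$ outside that event. Hellinger distance is unchanged by the standardization, so we may assume $Q_j\in\mathcal Q$. By Lemma A.1, it suffices to find a listed density $\widetilde f$ with

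$$h^2(f,\widetilde f)+n^{-1}\sum_j\Delta(\widetilde Q_j)\le Cr.\tag{4.4}$$

*Approximation.* Draw the $\widetilde Q_j$ of Lemma 2.4 independently. The second term in (4.4) has expectation at most $Cr$.

Define an isometry $\mathsf U_Q$ of $L_2(\mathbb R^d)$ by

$$(\mathsf U_Qg)(Q(y))=g(y)\prod_jQ_j'(y_j)^{-1/2},$$

with value zero outside the range of $Q$. Then $\sqrt f=\mathsf U_Q\psi$. With $g$ from Lemma 3.2,

$$h(f,\widetilde f)\le2\|\psi-g\|+\|\mathsf U_{\widetilde Q}g-\mathsf U_Qg\|,\qquad\|\psi-g\|^2\le Cr.$$

Put $Q_t=(1-t)Q+t\widetilde Q$. The function $\mathsf U_{Q_t}g(x)$ is Lipschitz in $(t,x)$ and has compact support. The chain rule gives, almost everywhere,

$$\partial_t\mathsf U_{Q_t}g=-\mathsf U_{Q_t}\sum_j\xi_j,\qquad\xi_j=v_j\,\partial_jg+\tfrac12v_j'\,g,$$

where $v_j$ is as in Lemma 2.4. For fixed $t$, the $\xi_j$ are independent random elements of $L_2$. By (2.1) and Lemma 3.2,

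$$E\|\xi_j\|^2\le C(W_j+1/n+m_j^{-4})\le Cr_j,$$

$$\|E\xi_j\|\le Cm_j^{-2}(W_j+1/n)^{1/2}+Cm_j^{-4}\le Cr_j.$$

Consequently

$$E\|\mathsf U_{\widetilde Q}g-\mathsf U_Qg\|^2\le\int_0^1\Big\{\sum_jE\|\xi_j\|^2+\Big(\sum_j\|E\xi_j\|\Big)^2\Big\}dt\le C(r+r^2)\le Cr.$$

So (4.4) holds in expectation, and hence for some realization. □

*Proof of Theorems 4.2 and 4.3, and of the upper bound in Theorem 4.1.* It remains to choose the meshes. Fix $c$ and $j$.

*Under (H).* Take $w=e^{|y|/30}$, $m=\max\{n^{1/5},(nJ_j)^{1/(3\alpha+1)}\}$ and $\ell=w/m$. We may assume $m\le n$, since otherwise the bound is trivial. Then $N_j\le60m$ and $\delta_j=m^{-3}e^{|y|/6}$. Applying (3.2) to unit intervals,

$$W_j\le CJ_jm^{-3\alpha}\sum_ke^{\alpha|k|/6-|k|/2}\le Cm/n.$$

Thus $r_j\le Cm/n$.

*In general.* Take $w\equiv1$ and $m=\max\{M_j(n)+1,\lceil n^{1/5}\rceil\}$. Call an interval $I$ *active* if $|I|\le1$ and $\omega_j(I,|I|^2/m)^2\ge1/n$. Active intervals have length at least $2/n$.

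Sort the active intervals into dyadic classes by length. Go through the classes from shortest to longest, and in each class choose intervals for as long as the chosen triples remain disjoint. Since $m>M_j(n)$, fewer than $m$ intervals are chosen. Let $D(y)$ be the distance from $y$ to the nearest of their centers, with $D=\infty$ if there are none.

The triple of any active $I$ meets the triple of a chosen interval of length at most $2|I|$. Hence

$$|I|\ge\max\{2/n,\ D(y)/5\}\quad\text{whenever $I$ is active and }y\in I.\tag{4.5}$$

Put $\ell(y)=\min\{1/m,\ (1/n+D(y))/30\}$. This is a mesh, and

$$N_j\le2Lm+60m\log(1+Ln)\le Cm\log n.$$

If $I$ is a mesh interval, then $2I$ is not active by (4.5), and $\max_I\delta_j\le|2I|^2/m$. So each term in (3.2) is less than $1/n$. Therefore $W_j\le CN_j/n$ and $r_j\le Cm\log n/n$.

Lemma 4.4 now gives Theorem 4.3. The case $\mathcal C=\{c\}$ gives the two minimax upper bounds. □

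#### 4.2.2 Lower bound

*Proof of the lower bound in Theorem 4.1.* Fix $j$, and keep the other marginals logistic. Let $I_1,\dots,I_m$ be intervals of length at most one with disjoint triples.

*A family of log-concave marginals.* We first place curvature on these intervals. Define $Q_0$ by $Q_0(0)=0$, $Q_0'(0)=1$ and $Q_0''/Q_0'=\rho_0-\Lambda$, where

$$\rho_0(y)=\frac14+\frac1{2m}\sum_{i=1}^m\frac{|3I_i\cap(-\infty,y]|}{3|I_i|}\in\Big[\frac14,\frac34\Big].$$

By rescaling one fixed smooth function, choose $\beta_i$ equal to one on $2I_i$ and supported inside $3I_i$. Consider

$$S(y)=y+\sum_it_i\beta_i(y),\qquad|t_i|\le a|I_i|^2/m,$$

where $1/a$ is a large universal integer. On $3I_i$, the $r$th derivative of $S(y)-y$ is bounded by $Ca|I_i|^{2-r}/m$ for $0\le r\le3$. So $S$ is increasing, maps each $3I_i$ onto itself, and is the identity elsewhere.

For $Q_0\circ S$, the function in Lemma 2.1 is

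$$\rho=(\rho_0-\Lambda)(S)\,S'+S''/S'+\Lambda.$$

It is within $Ca$ of $\rho_0(S)$, so $\rho(1-\rho)\ge1/8$. On $3I_i$ we have $\rho_0'=1/(6m|I_i|)$, and hence

$$\rho'\ge\frac{(S')^2}{6m|I_i|}-\frac{|S'''|}{S'}-Ca\ge-Ca.$$

Elsewhere $\rho'=0$. For small $a$, all these marginals are therefore log-concave.

*Assouad's argument* (see Tsybakov [2009]). Let $\eta_i(t)$ be the Hellinger distance between the joint densities obtained from $S(y)=y$ and $S(y)=y+t\beta_i(y)$. By invariance under $Q_0$ and $S$,

$$\eta_i(t)=\big\|(\psi\circ S)\sqrt{S'}-\psi\big\|,$$

where $S$ acts on coordinate $j$. This is continuous in $t$ and vanishes at zero.

Suppose that, for some $\kappa_1\le1/4$, each $\eta_i^2$ reaches $\kappa_1/n$ in the permitted range of $t_i$. Choose $t_i$ giving equality. For $\tau\in\{0,1\}^m$, let $f_\tau\in\mathcal P(c)$ correspond to the coefficients $\tau_it_i$. The changes occur on the disjoint slabs $\{y_j\in3I_i\}$, so

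$$h^2(f_\tau,f_{\tau'})=\frac{\kappa_1}n\,\#\{i:\tau_i\ne\tau_i'\}.$$

For neighbouring $\tau$, the laws of the samples are at total variation distance at most $\sqrt{\kappa_1}\le1/2$. Under the uniform prior, any guess of $\tau_i$ is thus wrong with probability at least $1/4$. Replacing an estimator by the nearest $f_\tau$ at most doubles its Hellinger error. Hence

$$\mathcal R_n(c)\ge\kappa_1m/(16n).\tag{4.6}$$

*First choice of intervals.* Let $m=\lceil n^{1/5}\rceil$, and let the triples split $[0,1]$ equally. Take $t=a|I_i|^2/m$. The densities $(p\circ S)S'$ and $p$ give the left half of the slab $\{y_j\in3I_i\}$ probabilities that are at most $C/m$ and differ by at least $\kappa t$. So $\eta_i(t)^2\ge\kappa t^2m\ge\kappa/n$, and (4.6) gives $\mathcal R_n(c)\ge\kappa n^{-4/5}$.

*Second choice of intervals.* We may now assume $m=M_j(n)\ge2$. Take the intervals of Definition 3.1. Since $|I_i|^2/m\le|I_i|/2$, (3.1) gives

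$$\omega_j\big(2I_i,\ a|I_i|^2/m\big)^2\ge a^2/n.$$

On $2I_i$ the map $S$ is a translation, so $\eta_i^2$ reaches $a^2/n$ in the permitted range. By (4.6), $\mathcal R_n(c)\ge\kappa M_j(n)/n$. □

## 5 Copula families

### 5.1 Six families in growing dimension

These are the one-parameter families used by Boonpatcharanon [2019].

**Corollary 5.1.** *For the Gaussian or $t$ copula with nonsingular correlation matrix $R$, and $\Omega=R^{-1}$,*

$$\mathcal R_n(c)\le C\Big\{dn^{-4/5}+n^{-6/7}\sum_j\Omega_{jj}^{1/7}\Big\}.\tag{5.1}$$

*In the $t$ case $C$ depends on the degrees of freedom. Moreover $\mathcal R_n(c)\le C(\theta)\,dn^{-4/5}$ for all $d$ in the following cases: Gaussian or $t$ with common correlation $\theta\in[0,1)$, Clayton or Frank with $\theta>0$, and Gumbel or Joe with $\theta\ge1$.*

*Proof.* Suppose that, given a latent variable $V$, the density of $Y$ is positive and smooth, with logarithmic derivative $s_j$ in $y_j$. Convexity of $(\sqrt a-\sqrt b)^2$ and the Cauchy–Schwarz inequality give

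$$\omega_j([k,k+1],\delta)^2\le\frac{\delta^2}4E\big[s_j^2\,1\{k-1\le Y_j\le k+2\}\big]\le C\delta^2(Es_j^4)^{1/2}e^{-|k|/2}.$$

So (H) holds with $\alpha=2$ and $J_j=C(Es_j^4)^{1/2}$.

In the elliptical cases, let $\zeta$ be the quantile map of the normal or $t_\nu$ law. Then $\zeta(Y_j)=Z_j/V$, where $Z\sim N(0,R)$ and either $V=1$ or $V=(\chi_\nu^2/\nu)^{1/2}$. We get

$$s_j=\zeta''/\zeta'-V\zeta'\,(\Omega Z)_j.$$

Here $|\zeta''/\zeta'|\le C$ and $\zeta'\le C(1+|\zeta|)$. For the normal law this follows from Lemma 2.1 and Mills' ratio. For $t_\nu$ it follows from the polynomial tails of the density and its derivative. Thus $|s_j|\le C+C(V+|Z_j|)|(\Omega Z)_j|$, and $J_j\le C\Omega_{jj}$ because $\Omega_{jj}\ge1$. With a common correlation, $\Omega_{jj}\le1/(1-\theta)$.

In the Archimedean cases, with generator $\phi$, we have $\phi(U_j)=E_j/V$ for standard exponentials $E_j$ independent of each other and of $V$ [Marshall and Olkin, 1988]. With $u=U_j$,

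$$s_j=1-2u+u(1-u)\Big\{\frac{\phi''(u)}{\phi'(u)}-E_j\frac{\phi'(u)}{\phi(u)}\Big\}.$$

The four generators are, up to constant factors,

$$u^{-\theta}-1,\qquad-\log\frac{1-e^{-\theta u}}{1-e^{-\theta}},\qquad(-\log u)^\theta,\qquad-\log\{1-(1-u)^\theta\}.$$

For each of them, both $\phi''/\phi'$ and $\phi'/\phi$ are $O(1/u)$ at $0$ and $O(1/(1-u))$ at $1$. So $J_j\le C(\theta)$ for all $d$. Now apply Theorem 4.2. □

### 5.2 Clayton copula with negative dependence

**Corollary 5.2.** *For the bivariate Clayton copula with $-1<\theta<0$, with constants depending on $\theta$,*

$$\mathcal R_n(c)\asymp\begin{cases}n^{-4/5}&\text{if }\theta\ge-3/7,\\ n^{-3(1+\theta)/(3+2\theta)}&\text{if }\theta<-3/7.\end{cases}$$

*Proof.* Put $s=-\theta$ and $\alpha=1/s-1$. Differentiating the copula $(u_1^s+u_2^s-1)_+^{1/s}$ in $u_1$ shows that

$$\log(1-U_2^s)=s\log U_1+\varepsilon,$$

where $\varepsilon$ is independent of $U_1$ and has density $q(x)=\alpha e^x(1-e^x)^{\alpha-1}$ on $x<0$. This is a location family with a power singularity, as in Ibragimov and Has'minskii [1981].

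For $|t|\le1$,

$$\kappa|t|^\alpha\le h^2(q,q(\cdot-t))\le C|t|^{\min(\alpha,4/3)}.$$

The lower bound is the mass of $q$ in $[-|t|,0]$. For the upper bound, the region $x\ge-2|t|$ contributes at most $C|t|^\alpha$. The remainder contributes at most

$$t^2\int_{-\infty}^{-|t|}(q')^2/q\le Ct^2\Big(1+\int_{|t|}^1x^{\alpha-3}dx\Big).$$

Put $t_y=s\{\log\Lambda(y+t)-\log\Lambda(y)\}$. The integral defining $\omega_1(I,\cdot)^2$ equals

$$\int_I\Big[\big\{\sqrt{\lambda(y+t)}-\sqrt{\lambda(y)}\big\}^2+\sqrt{\lambda(y+t)\lambda(y)}\ h^2(q,q(\cdot-t_y))\Big]dy.$$

Since $|t_y|\le|t|$ and the copula is symmetric, (H) holds with exponent $\min(\alpha,4/3)$. Theorem 4.2 gives the upper bound, because $3\alpha/(3\alpha+1)=3(1+\theta)/(3+2\theta)$, and $\alpha\ge4/3$ means $\theta\ge-3/7$.

On $[0,1]$ we have $|t_y|\ge\kappa|t|$. For $m$ intervals whose triples split $[0,1]$ equally, $\omega_1(I,|I|^2/m)^2\ge\kappa m^{-1-3\alpha}$. Hence $M_1(n)\ge\lfloor(\kappa n)^{1/(3\alpha+1)}\rfloor$, and Theorem 4.1 gives the lower bound. □

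For $\theta<-9/11$ the exponent is below $2/5$. Then no estimator has $L_1$ risk $O(n^{-2/5})$ uniformly over the marginals, even with $\theta$ known. This does not conflict with the theorem of Boonpatcharanon [2019], which requires a smooth $\log c$.

### 5.3 Gaussian copula

The next result shows that the sum over coordinates in Theorem 4.2 is sharp.

**Theorem 5.3.** *Let $c$ be a nonsingular Gaussian copula with $|R_{jk}|\le r_0<1$ for all $j\ne k$. With constants depending only on $r_0$,*

$$\mathcal R_n(c)\asymp\min\Big\{1,\ dn^{-4/5}+n^{-6/7}\sum_j\Omega_{jj}^{1/7}\Big\}.$$

*Proof.* The upper bound is (5.1). For the lower bound, put

$$m_j=\big\lceil\max\{n^{1/5},(n\Omega_{jj})^{1/7}\}\big\rceil.$$

It suffices to prove $\mathcal R_n(c)\ge\kappa\sum_jm_j/n$ when $\sum_jm_j\le n$. Otherwise, increase $n$ to the first value at which $\sum_jm_j\le n$. Equality holds there, and the risk has not increased. We may therefore assume $d\le n^{4/5}$. By Theorem 4.1, we may also assume that $n$ exceeds a constant depending on $r_0$.

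*The hypotheses.* Let $\beta$ be the third derivative of a nonzero smooth function supported inside $(0,1)$. For a small universal $a$, define

$$b_j(x)=a_j\sum_{k=1}^{m_j}\tau_{jk}\,\beta(m_jx-k+1),\qquad\frac{a_j^2(m_j^2+\Omega_{jj})}{m_j}=\frac{a^2}n.$$

Put $\epsilon^2=a^2\sum_jm_j/n\le a^2$. The constants below do not depend on $a$.

We have $a_j\le Cam_j^{-3}$. So for $|\tau_{jk}|\le1$, the function $b_j$ and its first three derivatives are bounded by $Ca$, and they vanish outside $[0,1]$. The distribution function $\Phi(x+b_j(x))$ therefore has a log-concave density. With $\varphi_R$ the $N(0,R)$ density and $b=(b_j(x_j))_j$, the joint density is

$$f_\tau(x)=\varphi_R(x+b)\prod_j(1+b_j').$$

For $Z\sim\varphi_R$ we have $E[(\Omega Z)_j^2\mid Z_j]=Z_j^2+\Omega_{jj}-1$. The Fisher information for one $\tau_{jk}\in[-1,1]$ is thus at most $Ca_j^2(m_j^2+\Omega_{jj})/m_j=Ca^2/n$. So neighbouring sign vectors give samples within total variation $1/2$. For independent uniform signs, every real-valued estimator of $\tau$ then satisfies

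$$E|\widehat\tau-\tau|^2\ge\tfrac14\sum_jm_j.\tag{5.2}$$

*Linearization.* We have $\log(f_\tau/\varphi_R)=T_\tau-B$, where

$$T_\tau=\sum_j\{b_j'-b_j(\Omega x)_j\},\qquad B=\tfrac12b^T\Omega b+\sum_j\{b_j'-\log(1+b_j')\}\ge0.$$

The remainder $\mathcal E=\sqrt{f_\tau/\varphi_R}-1-T_\tau/2$ satisfies $|\mathcal E|\le(T_\tau^2+B)e^{|T_\tau|/2}$.

Let $x\sim\varphi_R$ be independent of the signs. Given $x$, $T_\tau$ is a Rademacher sum with variance at most $C\sum_ja_j^2\{m_j^2+(\Omega x)_j^2\}$. This is $C\epsilon^2$ times a convex combination of $1$ and squares of standard normal variables. The sub-Gaussian bound for Rademacher sums and Jensen's inequality give $ET_\tau^8\le C\epsilon^8$ and $Ee^{2|T_\tau|}\le C$. Khintchine's inequality for the vector $\Omega^{1/2}b$ gives $EB^4\le C\epsilon^8$. Hence

$$E\mathcal E^2\le C\epsilon^4.\tag{5.3}$$

*Near orthogonality.* For any real vector $\tau$, Gaussian integration by parts gives

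$$\int T_\tau^2\varphi_R=\sum_j\int\{(b_j')^2+\Omega_{jj}b_j^2\}\varphi_R+\sum_{j\ne k}\Omega_{jk}\int b_jb_k\varphi_R.$$

The first sum is at least $\kappa a^2|\tau|^2/n$, and also at least $\kappa\sum_j\Omega_{jj}\|b_j\|^2$. In each term of the second sum, integrate by parts three times in each variable against the bivariate normal density. This gives

$$\Big|\int b_jb_k\varphi_R\Big|\le C(r_0)(m_jm_k)^{-3}\|b_j\|\,\|b_k\|.$$

Since $\Omega_{jk}^2\le\Omega_{jj}\Omega_{kk}$, the second sum is bounded in absolute value by $C(r_0)\,dn^{-6/5}\sum_j\Omega_{jj}\|b_j\|^2$. For large $n$ this is at most half of the first sum. Thus

$$\int T_\tau^2\varphi_R\ge\kappa a^2|\tau|^2/n.\tag{5.4}$$

*Conclusion.* Given an estimator $\widehat f$, project $(\widehat f/\varphi_R)^{1/2}$ in $L_2(\varphi_R)$ onto the affine space of functions $1+T_\tau/2$, and call the coefficient $\widehat\tau$. By (5.2)–(5.4), the Bayes risk is at least

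$$\tfrac18E\int T_{\widehat\tau-\tau}^2\varphi_R-E\mathcal E^2\ge\kappa\epsilon^2-C\epsilon^4.$$

Taking $a$ small completes the proof. □

### 5.4 Vine copulas

We first show that, for any copula, the risk is large when one coordinate is nearly determined by the others.

**Lemma 5.4.** *Suppose that $\int_Ac\ge q>0$, and that every line parallel to the $j$th axis meets $A\subset(0,1)^d$ in a set of measure at most $\sigma$. Then*

$$\mathcal R_n(c)\ge\kappa(q)\min\{1,\ n^{-6/7}\sigma^{-2/7}\}.$$

*Proof.* Constants here depend on $q$. Put $\mu=\min\{n,(n/\sigma^2)^{1/7}\}$. By Theorem 4.1, it suffices to show $M_j(n)\ge\kappa\mu$ when $\mu/n^{1/5}$ is large. In that case $\sigma\le n^{-1/5}$, so $\sigma^7\le\sigma^2/n$ and $\sigma\le1/\mu$.

Move $A$ to the logistic scale and intersect it with $\{|y_j|\le\log(4/q)\}$. The resulting set has probability at least $q/2$, and its sections have measure at most $C\sigma$.

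Cover this range of $y_j$ by consecutive intervals of length $\ell=C_1/\mu$, where $C_1$ is a large constant. Let $A_I$ be the part of the set above the interval $I$. Each $A_I$ has probability at most $\ell/4$, so at least $\kappa/\ell$ of them have probability at least $\kappa\ell$. For such an $I$ and $\delta\le\ell$, Fubini's theorem gives

$$\frac1\delta\int_0^\delta\int_{A_I}p(y+te_j)\,dy\,dt\le\frac{C\sigma}\delta P(Y_j\in3I)\le\frac{C\sigma\ell}\delta.$$

Take $\delta=C_2\sigma$, with $C_2$ so large that the right side is at most $P(A_I)/4$. We have $\delta\le\ell$ if $C_1\ge C_2$. Some shift then reduces the probability of $A_I$ by a factor of four, so $\omega_j(I,\delta)^2\ge P(A_I)/4\ge\kappa\ell$. By (3.1),

$$\omega_j(3I,\ell^3)^2\ge\kappa\ell\min\{1,\ell^6/\sigma^2\}\ge1/n,$$

provided that $C_1$ is large enough.

Keeping at most every ninth such interval, we obtain $m$ intervals $3I$ with disjoint triples, where $\kappa/\ell\le m\le1/\ell$. Since $|3I|^2/m\ge\ell^3$, we conclude that $M_j(n)\ge m\ge\kappa\mu$. □

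**Corollary 5.5.** *Let $c$ be a simplified regular vine copula density truncated after $t\le d-1$ trees. Suppose that the average of $h^2(c_e,1)$ over its pair-copula densities $c_e$ is at least $\gamma>0$. Then $\mathcal R_n(c)\ge\kappa(\gamma)$ for all $n\le e^{\gamma t/12}$.*

*Proof.* We use the sampling order of a regular vine [Dißmann et al., 2013]. After relabelling the variables, the edges split into sets $E_1,\dots,E_d$, each with at most one edge from each tree. The conditional density of $U_j$ given $U_1,\dots,U_{j-1}$ is the product of the pair-copula factors in $E_j$. The two arguments of the factor $c_e$ have joint density $c_e$.

There are at least $td/2$ edges, so some $j$ has $\sum_{E_j}h^2(c_e,1)\ge\gamma t/2$. Put $G=\sum_{E_j}2(1-c_e^{-1/2})$, with each factor evaluated at its random arguments. Then $G\le2t$ and $EG\ge\gamma t/2$. Hence $P(G\ge\gamma t/4)\ge\gamma/8$.

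Since $\log x\ge2(1-x^{-1/2})$, the set $A$ where the conditional density is at least $e^{\gamma t/4}$ has probability at least $\gamma/8$. A conditional density integrates to one, so the sections of $A$ have measure at most $e^{-\gamma t/4}$. Now apply Lemma 5.4. □

For a full vine, $t=d-1$. A rate whose exponent is free of the dimension, as in Nagler and Czado [2016], can thus coexist with an exponentially large required sample size. This happens even when every pair copula is known.

## 6 Further research

The two sides of (4.1) differ by a factor of order at most $d\log n$. We have closed this gap for the copulas of Corollary 5.2 and Theorem 5.3, but not in general.

Our estimator searches a very large list, and we give no efficient algorithm for it. It also selects all the marginals jointly. It remains to determine for which copulas the much cheaper two-stage estimator attains $\mathcal R_n(c)$.

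## A Appendix

### A.1 Lemmas from the literature

**Lemma A.1** (Birgé [2006]; see Baraud and Birgé [2014, Theorem 1 and Section 2.3]). *Let $(q_i)$ be a countable family of densities on $\mathbb R^d$, with weights satisfying $\sum_ie^{-\Delta_i}\le1$. There is an estimator $\widehat q$, based on $n$ i.i.d. observations and taking values in the family, such that for every density $f_0$,*

$$E_{f_0}h^2(\widehat q,f_0)\le C\inf_i\{h^2(f_0,q_i)+(1+\Delta_i)/n\}.$$

This is the cited theorem applied to the lines spanned by the $\sqrt{q_i}$. Replacing the selected line by its density increases the error by at most a factor $\sqrt2$.

**Lemma A.2** (Birman and Solomjak [1967, Theorem 5.2]). *Consider the functions $G$ on $[0,1]$ with $G'$ absolutely continuous, $G(0)=G'(0)=G''(0)=0$, and $G''$ of variation at most one. For every $s\ge1$, this class can be split into at most $e^{Cs}$ cells such that any $G,\bar G$ in one cell satisfy*

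$$\|G-\bar G\|_\infty\le s^{-3},\qquad\|G'-\bar G'\|_\infty\le s^{-2},\qquad\|G''-\bar G''\|\le s^{-1}.$$

The cited theorem bounds the $\varepsilon$-entropy of the unit ball of $W_1^k[0,1]$ by $C\varepsilon^{-1/k}$, in the supremum norm for $k=2,3$ and in $L_2$ for $k=1$. Mollification extends these bounds to top derivatives of bounded variation. The lemma follows by intersecting the three resulting partitions.
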